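# Understanding the Role of Separation in Sinkhorn-EM: A Threshold Linear in the Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn-EM fits a Gaussian mixture while forcing every component to receive its known share of the data. Experiments suggest that this constraint removes many bad local optima of the likelihood, but published guarantees cover only two components or particular configurations. We determine, up to logarithmic factors, how much separation is needed to remove all of them. For $k$ equally weighted components with identity covariance, the threshold is $k$. The population loss can have a strict spurious local minimum at separation of order $k/\sqrt{\log k}$. It has none at separation $k\,\mathrm{polylog}(k)$, in any dimension and for any arrangement of the means. Without any separation, every fitted mean at a local minimum lies within $k\,\mathrm{polylog}(k)$ of a true mean, and this is also sharp up to logarithms.

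## 1 Introduction

We ask when matching known cluster proportions frees Gaussian mixture estimation from spurious local minima.

The likelihood alone does not have this property. Answering a question of Srebro (2007), Jin et al. (2016) found arbitrarily bad local maxima for three equally weighted, well-separated Gaussians. In their example, two fitted components share one cluster and the third covers two.

Sinkhorn-EM (Mena et al. 2020) targets this failure. Its E-step solves an entropic optimal transport problem, so each fitted component receives the correct mass. Mena (2026) proved that this excludes a family of "many-fit-one" stationary points. He also observed that performance deteriorates as the number of components or the noise grows. These findings leave two questions. Can spurious minima survive in a well-separated mixture with equal weights? If so, at what separation do they disappear?

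We show that they survive up to a separation nearly linear in $k$, and no further. This is exponentially larger than the separation $\sqrt{\log k}$ that suffices statistically. The obstruction is a long-range effect. A surplus fitted component and an unclaimed cluster balance each other through many weak assignments, each of which is stabilized by the noise.

## 2 Related Works

**Landscape of the Likelihood.** Chen et al. (2024) describe the structure of spurious optima. Global convergence is known with extra fitted components under separation (Zhou et al. 2025), and on the line with free weights (Balanov and Bendory 2026). We fit exactly $k$ components with fixed weights. Separation of order $\sqrt{\log k}$ suffices for polynomial sample complexity (Regev and Vijayaraghavan 2017) and for local convergence of EM (Kwon and Caramanis 2020).

**Transport-Based Clustering.** The closest works are Mena et al. (2020) and Mena (2026). They introduce the loss, compute its derivatives, compare it with the likelihood, and analyze convergence for two components. Luo and Mixon (2025) show that the balanced $k$-means objective is well behaved after averaging over the noise with the assignments held fixed. In our setting the assignments respond to the noise, and this creates the spurious minima.

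**Localization and Paths.** Our upper bound uses the localization method of Lovász and Simonovits (1993), in the form of Fradelizi and Guédon (2004). Summing differences along paths of bounded load is the canonical path idea (Diaconis and Stroock 1991). Lemma 3 uses the cyclical invariance of entropic couplings (Bernton, Ghosal, and Nutz 2022).

## 3 Preliminaries

**Notations.** Throughout, $k\ge2$, and $c,C$ are positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le C\log^C(2k)\,b$. For $u=(u_1,\dots,u_k)\in(\mathbb R^d)^k$, put $\|u\|^2=\sum_i\|u_i\|^2$.

**Problem Setup.** The data follow $\frac1k\sum_jN(\mu_j,I_d)$, with separation $\Delta=\min_{j\ne j'}\|\mu_j-\mu_{j'}\|$. Let $\mathbb E_j$ denote expectation over $X=\mu_j+\xi$ with $\xi\sim N(0,I_d)$. Up to a factor $k$ and an additive constant, the population loss of Sinkhorn-EM in semi-dual form is

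$$\mathcal L(\theta)=\tfrac12\|\theta\|^2-\Psi(\theta),\qquad \Psi(\theta)=\min_{b\in\mathbb R^k}\Big\{\sum_j\mathbb E_j\log\sum_ie^{\theta_i\cdot X+b_i}-\sum_ib_i\Big\}.$$

Modulo constant vectors, the objective in braces is coercive in $b$ and has positive definite Hessian in $b$. Its minimizer is therefore unique up to a constant and smooth in $\theta$. At the minimizer, define

$$q_i(x)=\frac{e^{\theta_i\cdot x+b_i}}{\sum_le^{\theta_l\cdot x+b_l}},\qquad P_{ij}=\mathbb E_jq_i(X).$$

Optimality of $b$ says that $P$ is doubly stochastic. We call fitted components *rows* and true components *columns*.

Let $\mathrm{Var}_x(g)$ be the variance of $(g_i)_i$ under the weights $q_i(x)$. Differentiating the partial minimum gives

$$\nabla_i\Psi=\sum_j\mathbb E_j[q_iX],\qquad u^\top\nabla^2\Psi\,u=\min_{a\in\mathbb R^k}\sum_j\mathbb E_j\mathrm{Var}_X\big((u_i\cdot X+a_i)_i\big).\tag{1}$$

Sinkhorn-EM iterates the map $T=\nabla\Psi$.

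Taking $b_i=-\|\theta_i\|^2/2$ shows that $\mathcal L$ dominates the correspondingly normalized negative log-likelihood, with equality at $\mu$. By identifiability of Gaussian mixtures, the global minimizers of $\mathcal L$ are exactly the relabelings of $\mu$.

**Definition 1.** (Second-order stationarity) *A point is second-order stationary if $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$ there. A local minimum is spurious if it is not a relabeling of $\mu$.*

**Definition 2.** (Threshold) *$\Delta^*(k)$ is the infimum of those $D$ such that, in every dimension, no mixture with $\Delta\ge D$ has a spurious local minimum.*

## 4 Theoretical Analysis

We first collect three estimates and use them to treat a neighborhood of the true means. The lower and upper bounds on the threshold follow.

### Warm-Up: Curvature Near the True Means

**Lemma 1.** *Let $0\le f\le1$ with $\mathbb Ef(\xi)=p>0$, and let $\|w\|=1$. Then*
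$$|\mathbb E[f\,w\cdot\xi]|\le p\sqrt{2\log(1/p)},\qquad \mathbb E[f\,(w\cdot\xi)^2]\le4p\log(2/p).$$

*Proof.* Jensen's inequality under the density $f/p$ gives $\mathbb E[fg]/p\le\log(\mathbb Ee^g/p)$. Take $g=t\,w\cdot\xi$ and optimize over $t$. Then take $g=(w\cdot\xi)^2/4$. ∎

The function $f(\xi)=\frac1k\sum_jq_i(\mu_j+\xi)$ has mean $1/k$. Hence

$$\Big\|T(\theta)_i-\sum_jP_{ij}\mu_j\Big\|\le\sqrt{2\log k},\qquad \sum_j\mathbb E_j[q_i\,(w\cdot\xi)^2]\le4\log(2k).\tag{2}$$

**Lemma 2.** *Let $\omega_{ij}=\mathbb E_j[q_i(1-q_i)]$. For any points $x_1,\dots,x_k$,*
$$u^\top\nabla^2\Psi\,u\le4\sum_{i,j}\omega_{ij}\Big[\big(u_i\cdot(\mu_j-x_i)\big)^2+4\log(2/\omega_{ij})\|u_i\|^2\Big].$$

*Proof.* We have $\mathrm{Var}_x(g)=\frac12\sum_{i\ne l}q_iq_l(g_i-g_l)^2\le2\sum_iq_i(1-q_i)g_i^2$. Use this in (1) with $g_i=u_i\cdot(\mu_j-x_i)+u_i\cdot\xi$, and apply Lemma 1. ∎

**Lemma 3.** *Let $i\ne j$. Suppose that either (a) $\|\theta_i-\theta_j\|\ge8\|\theta-\mu\|$, or (b) $\max_l\|\theta_l-\mu_l\|\le\Delta/10$. Then*
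$$P_{ij}\le k^2\exp\big(-\|\theta_i-\theta_j\|^2/(16k)\big).$$

*Proof.* By the theorems of Birkhoff and Carathéodory, $P$ is a convex combination of at most $k^2$ permutation matrices. One of them, $\pi$, has $\pi(i)=j$ and weight at least $P_{ij}/k^2$. With independent $X_l\sim N(\mu_l,I)$,
$$(P_{ij}/k^2)^k\le\prod_lP_{l\pi(l)}=\mathbb E\prod_lq_{\pi^{-1}(l)}(X_l).$$

Put $v_l=\theta_{\pi^{-1}(l)}-\theta_l$. The last product equals $e^{\langle v,X\rangle}\prod_lq_l(X_l)$. It is therefore at most $\min\{1,e^{\langle v,X\rangle}\}\le e^{\langle v,X\rangle/2}$. Since $\langle v,\theta\rangle=-\|v\|^2/2$,
$$\mathbb Ee^{\langle v,X\rangle/2}=\exp\big(-\|v\|^2/8+\langle v,\mu-\theta\rangle/2\big).$$

Note that $\|v\|\ge\|\theta_i-\theta_j\|$. Under (a), this gives $\langle v,\mu-\theta\rangle\le\|v\|^2/8$. The same holds under (b), because every nonzero $v_l$ has norm at least $0.8\Delta$. The expectation is thus at most $e^{-\|v\|^2/16}$. ∎

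**Theorem 1.** *If $\Delta\ge Ck$, then $\mu$ is the only stationary point in the set $\{\max_i\|\theta_i-\mu_i\|\le\Delta/10\}$.*

*Proof.* In this set, Lemma 3 gives $\omega_{ij}\le P_{ij}\le k^2e^{-\|\mu_i-\mu_j\|^2/(25k)}$ for $j\ne i$. Also $\omega_{ii}\le\sum_{j\ne i}P_{ij}$. For large $C$, Lemma 2 with $x_i=\mu_i$ yields $\nabla^2\Psi\preceq I/2$. So $\mathcal L$ is strongly convex on this convex set. ∎

### Main Results: Spurious Minima

**Theorem 2.** *Let $k$ be sufficiently large, $d\ge k/2$, and $\log^2k\le\Delta\le ck/\sqrt{\log k}$. There is a mixture with all pairwise distances in $[\Delta,6\Delta]$ whose loss has a stationary point with $\nabla^2\mathcal L\succeq I/2$. At this point, one fitted mean is at distance at least $\Delta/2$ from every true mean.*

*Proof.* See Appendix A.1.

In the construction, one cluster has no fitted mean nearby. Its mass reaches a surplus component through about $k/2$ parallel chains. Each decision boundary then lies in a Gaussian tail of mass about $2/k$, so moving it changes little. Since $0\preceq DT\preceq I/2$ at this point, it attracts an open set of initializations.

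### Main Results: Location of Local Minima

**Theorem 3.** *For arbitrary means in any dimension, every second-order stationary point satisfies*
$$\max_i\min_j\|\theta_i-\mu_j\|\lesssim k,\qquad \min_\pi\frac1k\sum_i\|\theta_i-\mu_{\pi(i)}\|\lesssim k,$$
*where $\pi$ ranges over permutations.*

*Proof.* See Appendix A.2.

Neither bound depends on the dimension, the separation, or the diameter of the means. Theorem 2 shows that the first is sharp up to logarithms.

### Main Results: The Separation Threshold

**Theorem 4.** *If $\Delta\ge Ck\log^C(2k)$, every second-order stationary point is a relabeling of $\mu$. Consequently, for all large $k$,*
$$\frac{ck}{\sqrt{\log k}}\le\Delta^*(k)\le Ck\log^Ck.$$

*Proof.* See Appendix A.3.

**Corollary 1.** *Under the separation of Theorem 4, the initializations from which Sinkhorn-EM converges to a point other than a relabeling of $\mu$ form a Lebesgue null set.*

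*Proof.* See Appendix A.4.

## 5 Discussion

Matching the cluster proportions removes every spurious minimum once the separation is nearly linear in $k$, and in general no sooner. Our results concern the population loss with equal weights and known spherical covariance. We do not bound the number of iterations or prove that every trajectory converges.

Three questions remain. (i) What is the threshold in a fixed dimension? Our example uses $d\ge k/2$. (ii) Which power of the logarithm is correct? (iii) Can a suitable initialization avoid the spurious minima below the threshold?

## Broader Impact

This work is theoretical. It shows that balanced clustering can miss a clearly separated group even with unlimited data, so correct cluster sizes do not certify a fit.

# Appendix

## A Technical Proofs

### A.1 Proof of Theorem 2

**Construction.** Put $n=\lfloor(k-1)/2\rfloor$ and $s=\Delta/\sqrt2$, and take orthonormal vectors $e_0,\dots,e_n$. For $1\le m\le n$, define
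$$z_0=-4e_0,\quad z_{1m}=-2e_0+2e_m,\quad z_{2m}=e_m,\quad z_3=0,\quad z_\star=4e_0.$$

Index the columns by $0,1m,2m$ and the rows by $1m,2m,3$. Call these indices *main*. If $k$ is even, add a row and a column $\star$. The true means are $\mu_j=sz_j$, and their distances lie in $[\sqrt2s,8s]$.

Let $P^0$ be the doubly stochastic matrix with nonzero entries
$$P^0_{1m,0}=P^0_{2m,1m}=P^0_{3,2m}=\tfrac1n,\qquad P^0_{1m,1m}=P^0_{2m,2m}=1-\tfrac1n,\qquad P^0_{\star\star}=1.$$
Its support graph is connected on the main indices.

Set $\alpha_{1m}=\alpha_\star=0$, $\alpha_{2m}=5$ and $\alpha_3=6$. With $m'\neq m$, the values $D_{ij}=\|z_i-z_j\|^2-\alpha_i$ are:

| | $i=1m$ | $1m'$ | $2m$ | $2m'$ | $3$ | $\star$ |
|---|---|---|---|---|---|---|
| $j=0$ | 8 | 8 | 12 | 12 | 10 | 64 |
| $j=1m$ | 0 | 8 | 0 | 4 | 2 | 40 |
| $j=2m$ | 5 | 9 | −5 | −3 | −5 | 17 |
| $j=\star$ | 40 | 40 | 12 | 12 | 10 | 0 |

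For each $j$, the minimum is attained exactly on the support of $P^0$. Every other value exceeds it by at least 2.

Let $U$ be the set of $\theta$ that satisfy $\|\theta_i-sz_i\|\le s/100$ for all $i$ and are invariant under simultaneous permutations of the indices $m$ and the vectors $e_m$. This set is compact and convex. By uniqueness, $b$ is constant on each class of rows $\{1m\},\{2m\},\{3\},\{\star\}$, and $T$ preserves the invariance.

Call a quantity *negligible* if its magnitude is at most $k^Ce^{-c's^2}$ for absolute constants $C,c'>0$. In our range of $s$, this is smaller than any power of $1/k$.

**Step 1: $P-P^0$ is negligible on $U$.** Put $\delta_i=2b_i/s^2+\|z_i\|^2-\alpha_i$. Under $\mathbb E_j$, the variable $\log(q_i/q_{i'})$ is Gaussian with standard deviation at most $7s$. Its mean is within $0.08s^2$ of
$$\tfrac{s^2}2\big[(\delta_i-D_{ij})-(\delta_{i'}-D_{i'j})\big].$$
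Since $q_i\le\min\{1,q_i/q_{i'}\}$,
$$\delta_{i'}-D_{i'j}\ge\delta_i-D_{ij}+\tfrac13\quad\Longrightarrow\quad P_{ij}\text{ is negligible}.\tag{3}$$

Suppose two main values of $\delta$ differ by more than 1. As $\delta$ takes at most four values, there is a gap of length at least $1/3$ between them. Let $H$ be the set of rows above this gap.

The set $H$ contains some main rows but not all. By double stochasticity and connectivity, it has at least $|H|+1$ neighbors in the support of $P^0$. By (3), each neighbor sends all but negligible mass to $H$. This is impossible, since the rows of $H$ have total mass $|H|$.

The main values of $\delta$ therefore differ by at most 1. By (3), all main entries of $P$ off the support are negligible.

Now suppose $\star$ is present. If $\delta_\star$ is at least the smallest main value, (3) applies to the other entries of column $\star$. Otherwise it applies to the other entries of row $\star$. In both cases $1-P_{\star\star}$ is negligible.

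Finally, symmetry shows that $P_{1m,0}-1/n$ is negligible. The row and column sums then determine the remaining entries up to negligible errors.

**Step 2: a fixed point.** Every row satisfies $\|\sum_jP^0_{ij}\mu_j-sz_i\|\le3s/\sqrt n$. By (2) and Step 1, $T(U)\subset U$ for large $k$. Brouwer's theorem gives a stationary point $\theta\in U$. Here $\|\theta_3\|\le s/100$, while every true mean has norm at least $s$.

**Step 3: curvature.** The overlaps $\omega_{ij}$ are negligible except on main support edges. Fix such an edge $(i,j)$. There is a unit vector $w$ with $w\cdot(\theta_i-\theta_{i'})\ge s/2$ for every other support neighbor $i'$ of $j$. For $(i,j)=(1m,0)$, take $w=e_m$. In every other case $i'$ is unique, and we take $w$ along $z_i-z_{i'}$.

Gaussian integration by parts gives
$$\mathbb E_j[q_i\,w\cdot\xi]=\sum_{i'}\mathbb E_j[q_iq_{i'}]\,w\cdot(\theta_i-\theta_{i'})\ge\tfrac s2\,\omega_{ij}-\text{negligible}.$$
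One of $q_i$ and $1-q_i$ has mean $1/n$ up to a negligible error. Lemma 1 therefore yields $\omega_{ij}\le C\sqrt{\log k}/(ks)$.

For each row,
$$\sum_{j:P^0_{ij}>0}\big(u_i\cdot(z_j-z_i)\big)^2\le8\|u_i\|^2.$$
For row 3, this uses the orthogonality of the $e_m$. Lemma 2 with $x_i=sz_i$ now gives
$$\|\nabla^2\Psi\|_{\rm op}\le C\,\frac{\sqrt{\log k}}{ks}\,(s^2+k\log k)+\text{negligible}\le\tfrac12,$$
provided $c$ is small and $k$ is large. ∎

### A.2 Proof of Theorem 3

Fix a second-order stationary point $\theta$. We first turn the condition $\nabla^2\Psi\preceq I$ into an inequality for cycles in the assignment graph. Double stochasticity then supplies enough cycles to show that every row is concentrated.

#### Removing light edges

Put $\eta=1/(100k^3)$. Write $P$ as a convex combination of at most $k^2$ permutation matrices. Discard those of weight below $\eta$ and renormalize. This defines a random permutation $\Pi$ and a doubly stochastic matrix $Q_{ij}=\Pr(\Pi(i)=j)$, with
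$$Q\le2P,\qquad \sum_j|P_{ij}-Q_{ij}|\le\tfrac1{50k}.$$

An *edge* is a pair $(i,j)$ with $Q_{ij}>0$. Every edge has $P_{ij},Q_{ij}\ge\eta$. Define
$$\bar\mu_i=\sum_jQ_{ij}\mu_j,\qquad r_{ij}=\|\mu_j-\bar\mu_i\|,\qquad \tau=\sqrt{\log(2k)}+\frac1k\sum_{i,j}Q_{ij}r_{ij}.$$
The *length* of an edge is $\ell_{ij}=r_{ij}+\tau$. Thus
$$\sum_{i,j}Q_{ij}\ell_{ij}\le2k\tau,\qquad \tau\le\ell_{ij}\le101k^4\tau\quad\text{on edges}.\tag{4}$$

**Lemma 4.** $\max_i\|\theta_i-\bar\mu_i\|\le C\tau$.

*Proof.* Call the maximum $\varepsilon$ and put $J=k(\tau+\varepsilon)$. Some value of $\Pi$ satisfies $\sum_i\|\theta_i-\mu_{\Pi(i)}\|\le J$. Relabel so that it is the identity. Then $\|\theta-\mu\|\le J$.

If $x=\|\theta_i-\mu_j\|\ge9J$, Lemma 3(a) gives $P_{ij}\le k^2e^{-x^2/(21k)}$. Since $J\ge k$, these entries contribute at most $C$ to $\sum_jP_{ij}\|\theta_i-\mu_j\|$. Stationarity, (2), and $|P_{ij}-Q_{ij}|\le P_{ij}$ give
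$$\|\theta_i-\bar\mu_i\|\le\sqrt{2\log k}+\sum_j|P_{ij}-Q_{ij}|\,\|\theta_i-\mu_j\|\le\sqrt{2\log k}+C+\tfrac9{50}(\tau+\varepsilon).$$
Take the maximum over $i$ and rearrange. ∎

#### A Poincaré inequality for soft assignments

Write $\mathcal E_j(g)=\mathbb E_j\mathrm{Var}_X(g)$. The constant in the next lemma is linear in the diameter of the selected rows, wherever the other rows lie.

**Lemma 5.** *Let $D\ge1$. Let $A$ be a set of rows with $P_{ij}\ge\eta$ whose fitted means have diameter at most $D$. For every $g\in\mathbb R^k$, there is $g_0\in\mathbb R$ with*
$$\sum_{i\in A}P_{ij}(g_i-g_0)^2\lesssim D\,\mathcal E_j(g).$$

*Proof.* Choose $i_1\in A$ maximizing $q_i(\mu_j)$. Put
$$\phi=-\log q_{i_1},\qquad t_0=\sqrt{2\log(8/\eta)},\qquad H=Dt_0+\log(4/\eta)\lesssim D.$$
The function $\phi$ is convex and nonnegative. Let $\mathcal C$ be the intersection of $\{\phi\le H\}$ with a closed ball of $N(\mu_j,I)$-measure at least $1-\eta/8$.

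For each $i\in A$, we have $q_i\le e^{Dt_0}q_{i_1}$ with probability at least $1-\eta/8$. On that event, $\phi>H$ implies $q_i\le\eta/4$. Hence
$$\mathbb E_j[q_i1_{\mathcal C}]\ge P_{ij}-\eta/2\ge P_{ij}/2.\tag{5}$$

Let $\bar g=\sum_iq_ig_i$ and $V(x)=\mathrm{Var}_x(g)$. Along a line with direction $v$, the derivative $\bar g'$ is the covariance of $g_i$ and $\theta_i\cdot v$ under $q$. Also, $\phi''$ is the variance of $\theta_i\cdot v$. Thus $(\bar g')^2\le V\phi''$.

Parametrize a segment of $\mathcal C$ by $[0,1]$. Give it a probability density $f\propto e^{-\lambda t}$ with distribution function $G$. By reflection, assume $\lambda\ge0$. Then
$$w(t):=\frac{G(1-G)}{f}=\frac{(1-e^{-\lambda t})(1-e^{-\lambda(1-t)})}{\lambda(1-e^{-\lambda})}\le\min\{t,1-t\},$$
with the limiting value at $\lambda=0$. Therefore
$$\int_0^1w\phi''\le\phi(0)+\phi(1)-2\phi(1/2)\le2H.$$

If $(F')^2\le V\phi''$, Cauchy–Schwarz gives $(F(t')-F(t))^2\le2H\int_t^{t'}V/w$. Integrating against $f(t)f(t')$ over $t<t'$ yields $\mathrm{Var}_f(F)\le2H\int Vf$. If $F$ also vanishes with probability at least $1/2$, then
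$$\int F^2f\le2\,\mathrm{Var}_f(F)\le4H\int Vf.\tag{6}$$

We now use the localization theorem of Fradelizi and Guédon (2004). Consider the log-concave probability measures on a compact convex set that give a fixed upper semicontinuous function a nonnegative integral. Among them, the integral of any continuous function is maximized by a point mass or by a log-affine density on a segment.

Let $\nu$ be $N(\mu_j,I)$ conditioned on $\mathcal C$, and let $g_0$ be a median of $\bar g$ under $\nu$. Apply the theorem with constraint function $1_{\{\bar g\le g_0\}}-\frac12$ and objective $(\bar g-g_0)_+^2-4HV$. The objective is nonpositive at admissible point masses. By (6), its integral is also nonpositive on admissible segments.

Repeating the argument for the negative part gives $\int(\bar g-g_0)^2d\nu\le8H\int V\,d\nu$. By (5),
$$\tfrac12\sum_{i\in A}P_{ij}(g_i-g_0)^2\le\mathbb E_j\big[1_{\mathcal C}\big(V+(\bar g-g_0)^2\big)\big]\le(1+8H)\,\mathcal E_j(g).\qquad∎$$

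#### An inequality for cycles

A *turn* $(i,j,i')$ consists of two edges at a column $j$. Fix a row $i_0$ and a radius $\rho\in[\tau,\infty]$. The *cost* of a turn is $\ell_{ij}+\ell_{i'j}$, with one exception. If $\bar\mu_i$ and $\bar\mu_{i'}$ both lie within $\rho$ of $\bar\mu_{i_0}$, the cost is capped at $\rho$. We take $\rho=\infty$ until Lemma 9.

For a closed walk $W=(i_1,j_1,\dots,i_p,j_p,i_1)$, let $|W|$ be the sum of its turn costs. With $j_0=j_p$, put
$$h_u(W)=\sum_tu_{i_t}\cdot(\mu_{j_t}-\mu_{j_{t-1}}).$$
The *load* of a measure on turns or walks is the total mass using each edge, counted with multiplicity.

**Lemma 6.** *There is $K$ with $1\le K\lesssim1$, depending only on $k$, such that the following holds. For every $u$, there is $a\in\mathbb R^k$ for which $g_{ij}=u_i\cdot\mu_j+a_i$ satisfies*
$$\sum_{(i,j,i')}\mathsf p(i,j,i')\frac{(g_{ij}-g_{i'j})^2}{\mathrm{cost}(i,j,i')}\le K\|u\|^2\tag{7}$$
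*for every measure $\mathsf p$ on turns with load at most $Q$. Consequently, every measure $\mathsf m$ on closed walks with load at most $\kappa Q$ satisfies*
$$\int\frac{h_u(W)^2}{|W|}\,d\mathsf m\le\kappa K\|u\|^2.\tag{8}$$

*Proof.* Take the minimizing $a$ in (1). Under $\mathbb E_j$, we have $g_{ij}=(u_i\cdot X+a_i)-u_i\cdot\xi$. The bound $\nabla^2\Psi\preceq I$ and (2) give
$$\sum_j\mathcal E_j(g_{\cdot j})\le(2+8\log(2k))\|u\|^2.$$

For each column $j$, consider the sets of neighbors $\{i:\ell_{ij}\le D\}$ with $D=2^t\tau$. By (4), only $O(\log(2k))$ scales are needed. If $\rho<\infty$, add the set of neighbors with $\|\bar\mu_i-\bar\mu_{i_0}\|\le\rho$, at scale $D=\rho$.

By Lemma 4, the fitted means in a set of scale $D$ have diameter $O(D)$. Both rows of any turn lie in a set whose scale is at most twice the cost of the turn. For the turns assigned to one set, use
$$(g_{ij}-g_{i'j})^2\le2(g_{ij}-g_0)^2+2(g_{i'j}-g_0)^2.$$
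By Lemma 5 and $Q\le2P$, they contribute $\lesssim\mathcal E_j(g_{\cdot j})$. Summing over sets and columns proves (7).

On a closed walk the $a_i$ cancel, so $h_u(W)$ is the sum of $g_{ij}-g_{i'j}$ over its turns. Cauchy–Schwarz and (7) give (8). ∎

#### Paths from a row

Fix $i_0$ and condition on $\Pi$. Define a flow on the columns as follows. Column $j$ has supply $Q_{i_0j}$. If $j\ne\Pi(i_0)$, it sends $Q_{\Pi^{-1}(j),j'}$ to each column $j'$. At every column, supply plus inflow equals 1. Outflow also equals 1, except at the sink $\Pi(i_0)$.

Decompose this flow into simple paths and cycles, and discard the cycles. We obtain a random simple path
$$i_0,\ j_1,\ i_1,\ j_2,\ \dots,\ i_{p-1},\ j_p,\qquad i_t=\Pi^{-1}(j_t),\quad j_p=\Pi(i_0).\tag{9}$$
The column $j_1$ has law $Q_{i_0\cdot}$ and is independent of $\Pi$.

Given $\Pi$, an edge $(i,j)$ occurs as a *forward* edge $(i_t,j_{t+1})$ with probability at most $Q_{ij}$. It occurs as a *matched* edge $(i_t,j_t)$ only if $\Pi(i)=j$. Averaged over $\Pi$, the load is therefore at most $2Q$. This remains true if we close the path with the matched edge $(i_0,j_p)$.

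**Lemma 7.** *For every row $i$ and unit vector $w$,*
$$\sum_jQ_{ij}\,|w\cdot(\mu_j-\bar\mu_i)|\le\sigma:=\sqrt{8Kk\tau}.$$

*Proof.* Close the path (9) from $i_0=i$. Its expected cost is at most $4k\tau$ by (4). Take $u_i=w$ and all other blocks zero. Then $h_u=w\cdot(\mu_{j_1}-\mu_{\Pi(i)})$.

By (8) and Cauchy–Schwarz, $\mathbb E|h_u|\le\sigma$. The columns $j_1$ and $\Pi(i)$ are independent with law $Q_{i\cdot}$, so Jensen's inequality finishes the proof. ∎

Call an edge *weak* if $Q_{ij}r_{ij}<200K$. Call it *active* if it is not weak and $r_{ij}\ge\tau/4$.

**Lemma 8.** *We have $\tau,\sigma\lesssim k$. Moreover, there are orthogonal projections $E_i$ with $\sum_i\operatorname{rank}E_i\le2k$ such that $\|E_i(\mu_j-\bar\mu_i)\|\ge r_{ij}/5$ on every active edge.*

*Proof.* In each row, select a maximal family of active edges such that any two of them satisfy
$$\|\mu_j-\mu_{j'}\|\ge(r_{ij}+r_{ij'})/4.$$
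For a selected edge, put $w_{ij}=(\mu_j-\bar\mu_i)/r_{ij}$.

By maximality, every active edge $(i,j')$ has a selected edge $(i,j)$, possibly itself, with $\|\mu_j-\mu_{j'}\|<(r_{ij}+r_{ij'})/4$. Then $r_{ij}>3r_{ij'}/5$, and
$$w_{ij}\cdot(\mu_{j'}-\bar\mu_i)\ge(3r_{ij}-r_{ij'})/4\ge r_{ij'}/5.\tag{10}$$

We claim that the selected edges form a forest. Otherwise take a simple cycle $W$ among them, and let $Z>0$ be the sum of $r_{ij}^2$ over its edges. Set $u_{i_t}=\mu_{j_t}-\mu_{j_{t-1}}$ on its rows and zero elsewhere. Then $h_u(W)=\|u\|^2\ge Z/16$.

Give each turn of $W$ the weight $\min\{Q_{ij},Q_{i'j}\}$. This weight is at least $200K/\max\{r_{ij},r_{i'j}\}$, and the turn costs at most $5(r_{ij}+r_{i'j})$. By (7) and Cauchy–Schwarz,
$$\|u\|^4=h_u(W)^2\le K\|u\|^2\cdot\frac{10Z}{200K}.$$
Thus $\|u\|^2\le Z/20$, a contradiction.

There are therefore at most $2k$ selected edges. Let $E_i$ project onto the span of the selected $w_{ij}$ in row $i$. The bound on active edges follows from (10).

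By (10) and Lemma 7, active edges contribute at most $10k\sigma$ to $\sum Q_{ij}r_{ij}$. Hence
$$k\tau\le k\sqrt{\log(2k)}+k\tau/4+200Kk^2+10k\sqrt{8Kk\tau}.$$
This gives $\tau\le CKk$, and then $\sigma\le CKk$. ∎

#### Every row is concentrated

Lemma 7 controls a row in one direction at a time. The row could still spread over many orthogonal directions. To exclude this, we pair paths that start in different directions. Paths that meet early form cheap cycles. Paths that stay apart have few vertices available to them, so they can become long only through active edges. Inequality (8) limits both possibilities.

**Lemma 9.** *There is $R_0\lesssim k$ such that every row satisfies $\sum_{j:r_{ij}\le R_0}Q_{ij}\ge3/4$.*

*Proof.* Fix $i_0$. By (4), its edges with $r_{i_0j}\ge\tau$ fall into $O(\log(2k))$ dyadic shells $R\le r_{i_0j}<2R$. Shells of mass below $1/(C\log(2k))$ carry total mass at most $1/4$. Since $\tau\lesssim k$, it suffices to prove $R\lesssim k$ for every other shell. Fix one.

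**Step 1: labels.** Draw $j$ from $Q_{i_0\cdot}$ conditioned on the shell, and put $z=\mu_j-\bar\mu_{i_0}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb Ezz^\top$, with orthonormal eigenvectors $f_l$. This matrix has rank at most $k$ and trace at least $R^2$. Hence some $n\le k$ satisfies
$$\gamma^2:=n\lambda_n\ge R^2/(1+\log k).$$
Lemmas 7 and 8 give $\lambda_1\lesssim R\sigma\lesssim Rk$. Therefore $1/n\lesssim k/R$.

Set $M=\sum_{l\le n}\sqrt{\lambda_n/\lambda_l}\,f_lf_l^\top$, and call $y=Mz$ the *label* of $j$. Then
$$\|M\|_F^2\le n,\qquad\|y\|\le2R,\qquad\mathbb E\|y\|^2=\gamma^2,\qquad\mathbb Eyy^\top\preceq\lambda_nI.$$
In particular, $\Pr(\|y\|\ge\gamma/2)\ge3\gamma^2/(16R^2)\gtrsim1$.

Condition the random path (9) on $j_1$ lying in the shell with $\|y\|\ge\gamma/2$. Give the path the label of $j_1$, and regard $\Pi$ as part of the path. Under the conditioned law, the label is still independent of $\Pi$, the law of $\Pi$ is unchanged, and the load is $\lesssim Q$.

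Put $\epsilon=\gamma/12$. If $\|y_0\|\ge\gamma/2$ and $\|y-y_0\|\le3\epsilon$, then $y\cdot y_0/\|y_0\|\ge\gamma/4$. By Chebyshev's inequality, every ball of radius $3\epsilon$ around a path label has conditional probability at most some $\beta$ with
$$\beta\lesssim1/n\lesssim k/R.\tag{11}$$

**Step 2: pairing paths.** The *$\rho$-prefix* of a path is its longest initial segment $i_0,j_1,\dots,i_{l-1},j_l$ whose length up to $i_{l-1}$ is at most $\rho$. Two paths *$\rho$-meet* if their labels are more than $\epsilon$ apart and their $\rho$-prefixes share a vertex other than $i_0$.

Given such a pair, let $v$ be the first shared vertex after $i_0$ along the first prefix. The two segments from $i_0$ to $v$ form a simple cycle. With the cap at radius $\rho$, this cycle costs at most $3\rho$. Indeed, if $v$ is a row, both segments have length at most $\rho$. If $v$ is a column, the same holds up to the preceding rows, and the turn at $v$ costs at most $\rho$.

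Let $\rho_t=2^t\cdot12kR/n\ge12R$, and start with the conditioned law. At stage $t=0,1,\dots$, repeat the following operation while two paths of positive remaining mass $\rho_t$-meet: subtract the smaller mass from both, and assign that amount to their cycle.

Each stage terminates because there are finitely many paths. Let $\nu_t$ be the mass of the cycles created at stage $t$. Their load is $\lesssim Q$.

For large $t$, all prefixes are complete paths, and paths with the same $\Pi$ share their last column. For each $\Pi$, the remaining labels then lie in a ball of radius $\epsilon$ around one of them. By independence and (11), the remaining mass is at most $\beta$. Thus
$$1\le\beta+2\sum_{t\ge0}\nu_t.\tag{12}$$

**Step 3: the first stage.** Take $u_{i_0}=M\xi$ with $\xi$ standard Gaussian, and all other blocks zero. A cycle formed from labels $y,y'$ has $\mathbb Eh_u^2=\|y-y'\|^2>\epsilon^2$. Averaging (8) over $u$ gives $\nu_0\epsilon^2/(3\rho_0)\lesssim n$. Hence
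$$\nu_0\lesssim k/R.\tag{13}$$

**Step 4: later stages.** Fix $t\ge1$ with $\nu=\nu_t>0$, and write $\rho=\rho_t$. In this step, "prefix" means $(\rho/2)$-prefix. "Remaining" refers to the start of stage $t$, so no two remaining paths $(\rho/2)$-meet.

For each vertex $v\ne i_0$ in a remaining prefix, choose one such prefix and call its label $y_v$. Every remaining prefix through $v$ has its label within $\epsilon$ of $y_v$. Define
$$N(y)=\#\{v:\|y_v-y\|\le3\epsilon\}.$$

A remaining prefix with label $y$ has at most $N(y)$ columns. Moreover, each of its rows $i\ne i_0$ is incident to at most $N(y)$ edges belonging to remaining prefixes. To see this, suppose $(i,j)$ belongs to one with label $y'$. Then
$$\|y_j-y\|\le\|y_j-y'\|+\|y'-y_i\|+\|y_i-y\|\le3\epsilon.$$

In every pair joined at stage $t$, the meeting vertex lies beyond the prefix of at least one member. Select such a member. This defines a measure $\mathsf m$ on paths, of mass $\nu$, dominated by the conditioned law.

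For a selected path with prefix $i_0,j_1,\dots,j_l$, define:

- $B=\sum_{h=1}^l\ell_{i_hj_h}$, the length of the matched edges at its prefix columns;
- $I$, the sum of $r_{i_hj_{h+1}}$ over weak forward edges with $1\le h<l$;
- $A$, the corresponding sum over active forward edges.

The length of the path up to $i_l$ exceeds $\rho/2$. Its first edge has length at most $3R\le\rho/4$. Forward edges that are neither weak nor active have $r_{ij}<\tau/4$, and $l\tau\le B$. Consequently,
$$A+I+3B\ge\rho/4.\tag{14}$$

By (11), (4), and the independence of the label and $\Pi$,
$$\int N\,d\mathsf m\le2k\beta,\qquad\int B\,d\mathsf m\le\beta\sum_{i,j}Q_{ij}\ell_{ij}\le2k\beta\tau.$$

Put $S=8k\beta/\nu$. By Markov's inequality, the paths with $N\le S$ and $B\le S\tau$ have mass at least $\nu/2$. Their prefixes use at most $kS$ distinct edges at rows other than $i_0$. By the load bound, each weak edge contributes $\lesssim Q_{ij}r_{ij}\lesssim1$ to the integral of $I$. So $\int I\,d\mathsf m\lesssim kS$ over these paths.

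Apply Markov's inequality again and use $\tau\lesssim k$. We obtain a set of paths of mass at least $\nu/4$ on which
$$l\le S,\qquad I+B\lesssim kS/\nu.$$

We claim that $\rho\lesssim kS/\nu$. This is immediate if one of these paths has $I+B>\rho/100$. Otherwise, (14) and Lemma 8 show that each of them satisfies
$$\sum_{h=1}^{l-1}\|E_{i_h}(\mu_{j_{h+1}}-\mu_{j_h})\|\ge A/5-B\ge\rho/30.$$

Take $u_i=E_i\xi_i$ with independent standard Gaussians $\xi_i$, so that $\mathbb E\|u\|^2\le2k$. The cycle of each such path is simple and contains its prefix. By independence and Cauchy–Schwarz, it has $\mathbb Eh_u^2\ge\rho^2/(900S)$. Averaging (8) over $u$ gives
$$\frac\nu4\cdot\frac{\rho^2}{900S}\cdot\frac1{3\rho}\lesssim k,$$
which proves the claim. Substituting the values of $S$ and $\rho_t$ yields
$$\nu_t^2\lesssim\frac{k^2\beta}{\rho_t}\lesssim2^{-t}\,\frac kR.\tag{15}$$

**Step 5: conclusion.** Inserting (11), (13) and (15) into (12) gives $1\lesssim k/R+\sqrt{k/R}$. Hence $R\lesssim k$. ∎

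By Lemmas 4, 8 and 9, every $\theta_i$ lies within $R_0+C\tau\lesssim k$ of a true mean. Moreover,
$$\mathbb E_\Pi\,\frac1k\sum_i\|\theta_i-\mu_{\Pi(i)}\|\le C\tau\lesssim k.$$
These are the two claims of Theorem 3. ∎

### A.3 Proof of Theorem 4

Let $\theta$ be second-order stationary. By Lemmas 8 and 9, a large enough constant in the hypothesis ensures $\Delta\ge10(R_0+C\tau)$.

At most one true mean then lies within $R_0$ of $\bar\mu_i$. By Lemma 9, each row has a column $\pi(i)$ with $Q_{i\pi(i)}\ge3/4$ and $r_{i\pi(i)}\le R_0$. Since the columns of $Q$ sum to 1, the map $\pi$ is a permutation.

Lemma 4 gives $\|\theta_i-\mu_{\pi(i)}\|\le\Delta/10$. Theorem 1 then gives $\theta_i=\mu_{\pi(i)}$ for all $i$. This proves the first claim and the upper bound on $\Delta^*(k)$. Theorem 2 gives the lower bound. ∎

### A.4 Proof of Corollary 1

The map $T$ is unchanged by a common translation of all the $\theta_i$. It takes values in the affine space $\mathcal H=\{\sum_i\theta_i=\sum_j\mu_j\}$. By (1), the kernel of $DT=\nabla^2\Psi$ consists exactly of the common translations. So $T:\mathcal H\to\mathcal H$ has an invertible derivative everywhere.

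The limit of a convergent trajectory is a fixed point. By Theorem 4, at every fixed point other than a relabeling of $\mu$, the derivative $DT$ has an eigenvalue greater than 1. The corresponding eigenvector is orthogonal to the kernel and hence tangent to $\mathcal H$.

Lee et al. (2019) show that, for a $C^1$ self-map with everywhere invertible derivative, the initial points converging to such unstable fixed points form a null set. This proves the claim on $\mathcal H$. Translation invariance and Fubini's theorem extend it to $(\mathbb R^d)^k$. ∎
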